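# ON THE LIMITS OF AVERAGED MAXIMUM LIKELIHOOD DENSITY ESTIMATION IN FINITE FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nicoleris and Walker (2003) estimate a density by averaging maximum likelihood estimators fitted to parts of the sample. We determine how accurate such an average can be when the model is wrong, for families of $M\ge16$ densities with bounded log-likelihood ratios and for averaging schemes that do not depend on the data. Let $\alpha\le e^{-8}$ and $s=1+\log(1/\alpha)/\log\log M$. For $n\ge s\log^2M$, the best bound on the excess Kullback–Leibler divergence that holds with probability $1-\alpha$ has exact order $s(\log M)/n$. One example gives the lower bound for all schemes at once. If the scheme may not depend on $\alpha$, a nondecreasing factor $\phi(s)$ is attainable in place of $s$ if and only if $\int_1^\infty x/\phi(x)\,dx<\infty$. The symmetric estimator of Nicoleris and Walker lies at the boundary of this test: its factor is $s^2+\log n$ when $(s\log M)^3\le n\le e^{\sqrt M}$.

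*AMS 2000 subject classifications.* Primary 62G07; Secondary 62C20, 62G09.

*Keywords.* Aggregation, density estimation, lower bound, maximum likelihood estimator, misspecification, subsampling.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f_0$, and let $\mathcal F=\{f_1,f_2,\dots\}$ be a family of at most $M$ positive densities. Nothing is assumed about $f_0$. Of the family we require that

$$|\log(f_i/f_j)|\le B\quad\text{for all } i,j,\tag{1}$$

where $B\ge1$ is fixed. An estimate $f$ is judged by

$$\mathcal E(f)=\max_j\int f_0\log(f_j/f),$$

the amount by which its Kullback–Leibler divergence from $f_0$ exceeds that of the best member of $\mathcal F$. We ask how small $\mathcal E$ can be made by averaging maximum likelihood estimators.

Nicoleris and Walker (2003) proposed the estimator $f^n=n^{-1}\sum_{k=0}^{n-1}\widehat f_k$, where $\widehat f_k$ maximises the likelihood of the first $k$ observations. They also proposed its average $f^n_\Omega$ over all orderings of the data. They gave a condition for Hellinger consistency, and a limiting bound for $f^n$ when the model is wrong, but no rate for that case.

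To see how far their idea can be taken, we allow every way of choosing and weighting subsamples in advance. For $v\in[0,\infty)^n$, let $\widehat f_v$ maximise $\sum_iv_i\log f_j(X_i)$ over $\mathcal F$. Ties go to the smallest index, so $v=0$ returns $f_1$. A *design* is a probability measure $\Lambda$ on such vectors that does not depend on the data, and its estimator is

$$f_\Lambda=\int\widehat f_v\,\Lambda(dv).$$

This covers $f^n$ and $f^n_\Omega$, bagging (Breiman, 1996), subagging (Bühlmann and Yu, 2002), and the mean density of the weighted likelihood bootstrap (Newton and Raftery, 1994). Let $\rho(\Lambda,\alpha)$ be the infimum of those $x$ for which $\Pr\{\mathcal E(f_\Lambda)>x\}\le\alpha$ for all pairs $(\mathcal F,f_0)$ as above. Throughout, $M\ge16$, $\alpha\le e^{-8}$ and

$$m=\log M,\qquad t=\log(1/\alpha),\qquad s=1+t/\log m .$$

Our main result is that, for $n\ge m^2s$ and up to constants depending only on $B$,

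$$\inf_\Lambda\rho(\Lambda,\alpha)\asymp\frac{\log M}{n}\left\{1+\frac{\log(1/\alpha)}{\log\log M}\right\}.\tag{2}$$

The closest earlier work is on aggregation. Selecting a single member of the family gives only the rate $n^{-1/2}$ in general, whereas the progressive mixture has expected excess at most $m/n$ (Yang, 2000; Catoni, 2004; Juditsky *et al.*, 2008). Audibert (2007) showed that progressive mixtures can have poor deviations. Butucea *et al.* (2017) obtained the optimal bound $(m+t)/n$ for bounded log-densities, using a penalised likelihood.

For averages of selectors, Maillard *et al.* (2021) deduce oracle inequalities by convexity from those for a single selector. Larsen (2023) proved that bagging is optimal in noiseless classification, including its dependence on the confidence level. By (2), the analogous statement fails here for every design. We know of no earlier lower bound of this kind for all designs, nor of an upper bound with the joint dependence on $M$ and $\alpha$ in (2).

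Section 2 proves (2). Section 3 compares it with unrestricted estimation, finds the rate of $f^n_\Omega$, and treats designs that do not depend on $\alpha$. Section 4 illustrates the difference between $f^n$ and $f^n_\Omega$.

## 2. THE RESULT

The letters $c,C$ denote positive constants that depend at most on $B$ and may change from line to line. We write $Pg=\int f_0g$. The *effective size* of $v\neq0$ is

$$\kappa=\kappa(v)=\Big(\sum_iv_i\Big)^2\Big/\sum_iv_i^2\ \in[1,n],$$

and $\kappa(0)=0$. The indicator of a subset of size $k$ has $\kappa=k$.

Two lemmas give the lower bound and three give the upper bound. The first two share a construction.

Put $d=\lfloor\frac12\log_2M\rfloor$, so that $2\le d\le m\le3d$ and $2^d\le\sqrt M$. The sample space is the cube $\{-1,1\}^{d+1}$, with points $(y,z_1,\dots,z_d)$, together with one extra point. The dominating measure is the uniform probability on the cube plus a unit mass at the extra point. The true density is $1+by$ on the cube and zero at the extra point.

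Given functions $\varphi_j$ on the cube with $0<\eta=\max_j\|\varphi_j\|_\infty\le1/2$, let $f_j=\exp(\varphi_j-3\eta)$ on the cube, and put the remaining mass at the extra point. That mass lies between $1-e^{-2\eta}$ and $1-e^{-4\eta}$, whose ratio is below 2. Hence (1) holds with $B=1$. Since $\log x\le x-1$ and $e^\varphi\le1+\varphi+\varphi^2$, every mixture satisfies

$$\mathcal E\Big(\sum_jw_jf_j\Big)\ge\max_jP\varphi_j-\sum_jw_jP(\varphi_j+\varphi_j^2).\tag{3}$$

Write $X_i=(Y_i,Z_{i1},\dots,Z_{id})$. Scale $v\ne0$ so that $\sum v_i=1$, and put

$$\tau=\kappa^{-1/2},\qquad \bar Y=\sum_iv_iY_i,\qquad T=\sum_{l=1}^d\Big|\sum_iv_iZ_{il}\Big| .$$

The $d$ inner sums are independent, with second moment $\tau^2$ and fourth moment at most $3\tau^4$. The inequalities of Hölder and Minkowski give

$$ET\ge d\tau/\sqrt3,\qquad \operatorname{Var}T\le d\tau^2,\qquad ET^2\le d^2\tau^2,\qquad ET^4\le3d^4\tau^4.\tag{4}$$

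In the first example, an unlucky sample favours an inferior density. Small subsamples would still find the best density some of the time, so we surround the inferior one with decoys that overfit them. The decoys lie so close together that mixing them gains little.

**LEMMA 1.** *Let $K=n(\log m)/t$, and let $\pi\in(0,1]$ satisfy $\pi^2K\ge m^2$. There is a pair $(\mathcal F,f_0)$ such that*

$$\Pr\Big\{\mathcal E(f_\Lambda)\ge\frac{cm}{\pi K}\Big\}>\alpha$$

*for every design with $\int\min\{1,(K/\kappa)^2\}\,d\Lambda\le\pi$.*

PROOF. With a constant $c_1\le1/8$ to be chosen, define positive numbers by

$$b^2=\frac{t}{12n}=\frac{\log m}{12K},\qquad r=\frac{c_1bm}{\pi\log m},\qquad a=\frac{r\sqrt{32\log m}}{d},\qquad\gamma=\frac{ad}{4\sqrt{24K}} .$$

Take the $2^d+2\le M$ functions

$$\varphi_1=0,\qquad\varphi_2=ry,\qquad\varphi_\epsilon=a\langle\epsilon,z\rangle-\gamma\quad(\epsilon\in\{-1,1\}^d),$$

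and call the $\varphi_\epsilon$ decoys. The hypothesis gives $b\le1/2$ and $r,\gamma\le ad\le2c_1$, so $\eta\le1/2$. Let $w$ be the weight that $f_\Lambda$ gives to $f_2$, and $w'$ the total weight it gives to the decoys. By (3) and $\gamma^2\le\gamma$,

$$\mathcal E(f_\Lambda)\ge rb(1-w)-r^2w-da^2w'.\tag{5}$$

We first study $w$ and $w'$ under the law $Q$ of a sample from $1-by$. Fix $v\ne0$. Up to a common constant, the weighted log-likelihoods of $f_1$, $f_2$ and the best decoy are $0$, $r\bar Y$ and $aT-\gamma$.

Suppose that $\kappa\le24K$, so that $\gamma\le ad\tau/4$. Then $f_2$ can be selected only if $T<d\tau/2$ or $r\bar Y\ge ad\tau/4$. The first event has probability at most $C/d$, by (4) and Chebyshev's inequality. By Hoeffding's inequality, the second has probability at most $\exp\{-a^2d^2/(32r^2)\}=1/m$.

Suppose instead that $\kappa>24K$. Selection of $f_2$ requires $\bar Y>0$, and

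$$Q(\bar Y>0)\le e^{-\kappa b^2/2}=m^{-\kappa/(24K)}\le Cm^{-1}(K/\kappa)^2 .$$

In either case, selection of a decoy requires $T\ge\gamma/a$. By the fourth moment bound in (4), this has probability at most $C\min\{1,(K/\kappa)^2\}$.

The vector $v=0$ selects $f_1$. Integrating over $\Lambda$ therefore gives

$$E_Q(r^2w+da^2w')\le Cr^2\pi(\log m)/m=Cc_1rb\le rb/48,$$

once $c_1$ is small enough. Also $E_Qw\le1/2$, because $\bar Y$ is stochastically smaller under $Q$ than a symmetric variable. By Markov's inequality, the event

$$U=\{w\le3/4,\ \ r^2w+da^2w'\le rb/8\}$$

has $Q(U)\ge1-\frac23-\frac16=\frac16$. On $U$, (5) gives $\mathcal E(f_\Lambda)\ge rb/8=c_1m/(96\pi K)$.

Finally, the density of $Q$ with respect to the true law of the sample has second moment

$$\{1+4b^2/(1-b^2)\}^n\le e^{6nb^2}=e^{t/2}.$$

The Cauchy–Schwarz inequality gives $\Pr(U)\ge e^{-t/2}/36$, which exceeds $\alpha$ since $t\ge8$. □

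Lemma 1 penalises a design that puts little weight on small subsamples. The next lemma shows what such weight costs.

**LEMMA 2.** *Let $m^2\le N\le n$ and $3+\log_4(n/N)\le\sqrt M$. There is a pair $(\mathcal F,f_0)$ such that, for every design,*

$$\Pr\Big\{\mathcal E(f_\Lambda)\ge cm\int\frac{d\Lambda}{\max(\kappa,N)}\Big\}\ge\frac1{24}>\alpha .$$

PROOF. Take $b=0$ and $L=\lceil\log_4(n/N)\rceil$. Use the functions $a\langle\epsilon,z\rangle-2da^2$, where $\epsilon\in\{-1,1\}^d$ and the amplitude $a$ is either zero or one of

$$a_l=2^{-l}/(16\sqrt N),\qquad 0\le l\le L.$$

Let $\varphi_1$ have amplitude $a_0$. There are at most $(L+2)2^d\le M$ functions, and $\eta\le1/2$. Each satisfies $P(\varphi+\varphi^2)=-da^2+4d^2a^4\le-da^2/2$. If $\widehat a_v$ is the amplitude selected by $v$, then (3) gives

$$\mathcal E(f_\Lambda)\ge\frac d2\int\widehat a_v^{\,2}\,\Lambda(dv).$$

For $v\neq0$, the best weighted log-likelihood at amplitude $a$ is $aT-2da^2$, up to a common constant. So $\widehat a_v$ is an amplitude nearest to $T/(4d)$. Put $x_v=\frac1{16}\max(\kappa,N)^{-1/2}\in[a_L,a_0]$.

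By (4) and the Paley–Zygmund inequality, $T\ge d\tau/4$ with probability at least $1/12$, and then $T/(4d)\ge x_v$. Some amplitude lies in $[x_v/2,x_v]$, so

$$\Pr(\widehat a_v\ge x_v/2)\ge1/12.$$

This also holds for $v=0$. The variable $\int x_v^2\,1\{\widehat a_v\ge x_v/2\}\,d\Lambda\big/\int x_v^2\,d\Lambda$ therefore lies in $[0,1]$ and has mean at least $1/12$. It is at least $1/24$ with probability at least $1/24$, and the lemma follows. □

We turn to the upper bound, for an arbitrary pair $(\mathcal F,f_0)$. Let $f_*$ be a best member of $\mathcal F$, and put $\ell_j=\log(f_j/f_*)$ and $\Delta_j=-P\ell_j\ge0$. Write $P_n$ for the sample average and $P_I$ for the average over $I\subset\{1,\dots,n\}$. Let $\sigma_{ij}$ and $\widehat\sigma_{ij}$ be the standard deviations of $\ell_i-\ell_j$ under $P$ and $P_n$. Both are pseudometrics on the indices.

As is usual in aggregation (Audibert, 2007; Lecué and Mendelson, 2009), we use the gain from mixing:

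$$\mathcal E\Big(\sum_jw_jf_j\Big)\le\sum_jw_j\Delta_j-\beta\sum_{i,j}w_iw_j\sigma_{ij}^2,\qquad\beta=e^{-B}/4.\tag{6}$$

To verify (6), fix $x$ and consider $\theta\mapsto\log\sum_jw_je^{\theta\ell_j(x)}$ on $[0,1]$. Its second derivative is the variance of $\ell_j(x)$ under weights that are at least $e^{-B}w_j$. It is therefore at least $\frac12e^{-B}\sum_{i,j}w_iw_j\{\ell_i(x)-\ell_j(x)\}^2$. Now apply Taylor's formula and integrate against $f_0$.

We also need three published facts. In them, and below, $I$ is a uniformly chosen subset of $\{1,\dots,n\}$ of size $k$.

(a) *Bernstein's inequality.* The average of $k$ independent draws of a bounded, centred variable with variance $\sigma^2$ exceeds $C(\sigma\sqrt{x/k}+x/k)$ with probability at most $e^{-x}$, where $C$ depends only on the bound. The same holds for draws without replacement (Hoeffding, 1963, Theorem 4).

(b) *The Bernoulli–Laplace chain has spectral gap* $n/\{k(n-k)\}$ (Diaconis and Shahshahani, 1987). Equivalently, if $I^{ii'}$ is $I$ with $i$ replaced by $i'$, every function $F$ satisfies

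$$\operatorname{Var}F(I)\le\frac1nE\sum_{i\in I,\,i'\notin I}\{F(I)-F(I^{ii'})\}_+^2 .$$

(c) *The Berry–Esseen bound of Höglund* (1978). Let $x_1,\dots,x_n$ have sum zero and not all vanish, and let $p=k/n\in(0,1)$. The distribution function of $\sum_{i\in I}x_i/\{p(1-p)\sum x_i^2\}^{1/2}$ differs from the standard normal one by at most $C\{p(1-p)\}^{-1/2}\sum|x_i|^3/(\sum x_i^2)^{3/2}$.

Let $J$ be the index selected by maximum likelihood on $I$, let $E_I$ denote expectation over $I$ with the data fixed, and put $\lambda_n=\max_jP_n\ell_j$. The next lemma limits the extent to which a tight cluster can hide a distant competitor. It is the source of the factor $\log\log M$ in the upper bound.

**LEMMA 3.** *Fix the data, an index $o$ and $1\le k\le n$. Put $\widehat\Gamma=(mE_I\widehat\sigma_{Jo}^2/k)^{1/2}+m/k$. Then*

$$\lambda_n-E_IP_n\ell_J\le C\widehat\Gamma.\tag{7}$$

*If $k\le n/2$, then also, for every $j$,*

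$$P_n\ell_j+\tfrac13\widehat\sigma_{jo}\sqrt{(\log m)/k}\le\lambda_n+C\widehat\Gamma.\tag{8}$$

PROOF. Define $g_j=\ell_j-\ell_o-P_n(\ell_j-\ell_o)$ and

$$F(I)=\max_j(P_n\ell_j+P_Ig_j).$$

The expression in brackets differs from $P_I\ell_j$ by a term free of $j$, so the maximum is attained at $J$.

Let $\xi=\xi(I)$ be the least $x\ge0$ such that, for all $j$,

$$P_Ig_j\le C(\widehat\sigma_{jo}\sqrt{x/k}+x/k),\qquad P_Ig_j^2\le C(\widehat\sigma_{jo}^2+x/k).$$

Apply (a) to $g_j$ and to $g_j^2$, noting that $P_ng_j^4\le4B^2\widehat\sigma_{jo}^2$. This shows that $\xi>x$ with probability at most $2Me^{-x}$, so $E_I\xi\le Cm$. By the Cauchy–Schwarz inequality,

$$E_IP_Ig_J\le C\widehat\Gamma,\qquad E_IP_Ig_J^2\le C(E_I\widehat\sigma_{Jo}^2+m/k).$$

Since $\lambda_n\le E_IF=E_IP_n\ell_J+E_IP_Ig_J$, we obtain (7), and also $E_IF\le\lambda_n+C\widehat\Gamma$.

Now let $k\le n/2$. We have $F(I)-F(I^{ii'})\le\{g_J(X_i)-g_J(X_{i'})\}/k$, so (b) gives

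$$\operatorname{Var}F\le\frac2kE_I(P_Ig_J^2+P_ng_J^2)\le C\widehat\Gamma^2/m.\tag{9}$$

Let $C_1$ be a large constant. If $k\widehat\sigma_{jo}^2\le C_1^2m$, the second term in (8) is at most $C_1m/k$ and there is nothing to prove.

Otherwise, apply (c) to the numbers $g_j(X_i)$. The error is at most $C/(C_1\sqrt m)$, while a standard normal variable exceeds $\frac12\sqrt{\log m}$ with probability at least $cm^{-1/4}$. For $C_1$ large, it follows that

$$P_Ig_j\ge\tfrac13\widehat\sigma_{jo}\sqrt{(\log m)/k}$$

with probability at least $cm^{-1/4}/2$. By (9) and Chebyshev's inequality, the event $F>E_IF+C\widehat\Gamma$ has smaller probability than this when $C$ is large. Hence some $I$ satisfies both the last display and $F(I)\le\lambda_n+C\widehat\Gamma$. As $P_n\ell_j+P_Ig_j\le F(I)$, this proves (8). □

The index $o$ will depend on the data, and a union bound over all $M$ choices would lose too much. The next lemma reduces their number to a power of $\log M$. It combines a random net, as in Haussler and Welzl (1987), with the disjoint blocks of Hoeffding (1963). Put $R_k(o)=(E_I\sigma_{Jo}^2)^{1/2}$, where $|I|=k$.

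**LEMMA 4.** *Let $1\le k\le n/(5s)$. There is a nonrandom set $\mathcal N_k$ of indices, with $\log|\mathcal N_k|\le C\log m$, such that with probability at least $1-\alpha/8$ every index $o$ lies within $\sigma$-distance $6R_k(o)$ of $\mathcal N_k$.*

PROOF. Let $\nu$ be the law of the index selected from $k$ independent observations, and let $\zeta=(4m)^{-4}$. About each index take the smallest closed ball of $\nu$-mass at least $\zeta$. A sample of $\lfloor m/\zeta\rfloor+1$ indices from $\nu$ misses a given ball with probability less than $1/M$. Hence some set $\mathcal N_k$ of at most this size meets all the balls. It follows that each of the sets

$$U_j=\{i:\sigma_{ij}<\operatorname{dist}(j,\mathcal N_k)\}$$

has $\nu$-mass less than $\zeta$.

Permute the data at random and form $q=\lfloor n/k\rfloor\ge4s$ disjoint blocks of size $k$. The indices $J_1,\dots,J_q$ selected on the blocks are independent with law $\nu$. Let $V$ be the event that some set of at least $q/2$ blocks, with first member $l$, has all its selected indices in $U_{J_l}$. Then

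$$\Pr(V)\le2^q\zeta^{q/2-1}\le2^q\zeta^{q/4}\le(2m)^{-4s}\le\alpha/16 .$$

Suppose that the data admit an index $o$ with $\operatorname{dist}(o,\mathcal N_k)>6R_k(o)$, and put $D=\{j:\sigma_{jo}\le2R_k(o)\}$. By the triangle inequality, $D\subset U_j$ for every $j\in D$.

Given the data, each $J_l$ is distributed as $J$, and so lies outside $D$ with probability at most $1/4$. With conditional probability at least $1/2$, therefore, at least $q/2$ of the $J_l$ lie in $D$, and then $V$ occurs. Such data thus have probability at most $2\Pr(V)\le\alpha/8$. □

Call a design *symmetric* if it draws a size $k\in\{0,\dots,n\}$ with probability $p_k$ and then a uniform subset of that size.

**LEMMA 5.** *There is a constant $C_0\ge5$, depending only on $B$, such that every symmetric design satisfies*

$$\rho(\Lambda,\alpha)\le Cm\Big(A+\frac1S\Big),\qquad\text{where}\quad A=\sum_k\frac{p_k}{k+1},\quad S=\sum_{k\le n/(C_0s)}kp_k .$$

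PROOF. Assume $S>0$, and put $\varepsilon=m(A+1/S)$ and $u=(m+t)/n$. Call $k$ *small* if $1\le k\le n/(C_0s)$. Since $s(\log m)/n\le u\le ms/n$, we have $u\le m/k$ for small $k$, and $u\le m/S\le\varepsilon$.

Apply (a) to the centred differences $\ell_i-\ell_j$ and to their squares. With probability at least $1-\alpha/2$, both $|(P_n-P)(\ell_i-\ell_j)|$ and $|\widehat\sigma_{ij}^2-\sigma_{ij}^2|$ are at most $C(\sigma_{ij}\sqrt u+u)$ for all $i,j$. On this event, for a constant $C_2$,

$$|(P_n-P)(\ell_i-\ell_j)|\le C_2(\sigma_{ij}\sqrt u+u),\qquad|\widehat\sigma_{ij}-\sigma_{ij}|\le C_2\sqrt u.\tag{10}$$

Write $\Gamma_k(o)=R_k(o)\sqrt{m/k}+m/k$. Under (10), the quantity $\widehat\Gamma$ of Lemma 3 is at most $C\{\Gamma_k(o)+u\}$.

Call a small $k$ *good* if the conclusion of Lemma 4 holds and

$$(P_n-P)\ell_i\le C\{\sigma_{i*}\sqrt{s(\log m)/n}+u\}\quad\text{for all }i\in\mathcal N_k .$$

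Because $s\log m=t+\log m$, (a) and Lemma 4 show that each small $k$ is good with probability at least $1-\alpha/4$. By Markov's inequality, $\sum_{k\text{ good}}kp_k\ge S/2$ with probability at least $1-\alpha/2$. Assume from now on that this and (10) both hold.

Let $k$ be good and let $o$ be any index. Comparing $o$ with its nearest point in $\mathcal N_k$ gives

$$(P_n-P)\ell_o\le C\sigma_{o*}\sqrt{s(\log m)/n}+C\Gamma_k(o),$$

where $C$ does not depend on $C_0$. Since $s/n\le1/(C_0k)$, we can fix $C_0$ so that the first term is at most $\frac13\sigma_{o*}\sqrt{(\log m)/k}$. Now use (10), and (8) with $j=*$, for which $\ell_*=0$. This yields

$$(P_n-P)\ell_o-\lambda_n\le C\Gamma_k(o).\tag{11}$$

Write $f_\Lambda=\sum w_jf_j$ and $\ell_w=\sum w_j\ell_j$. Choose $o$ to minimise $\sum_jw_j\sigma_{jo}^2$, and call the minimum $R^2$. Then

$$R^2=\sum_kp_kR_k(o)^2\le\sum_{i,j}w_iw_j\sigma_{ij}^2.$$

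Consider the decomposition

$$\sum_jw_j\Delta_j=(P_n-P)(\ell_w-\ell_o)+(\lambda_n-P_n\ell_w)+\{(P_n-P)\ell_o-\lambda_n\}.$$

By (10), the first term is at most $C(R\sqrt u+u)$. By (7) and the Cauchy–Schwarz inequality, the second is at most

$$Bp_0+C\sum_{k\ge1}p_k\{\Gamma_k(o)+u\}\le C(R\sqrt{mA}+mA+u).$$

For the third, use (11) together with

$$\min_{k\text{ good}}\Gamma_k(o)^2\le\frac2S\sum_{k\ge1}kp_k\Gamma_k(o)^2\le\frac{8m}S(R^2+mA).$$

Each of the three terms is thus at most $C(R\sqrt\varepsilon+\varepsilon)$. By (6),

$$\mathcal E(f_\Lambda)\le C(R\sqrt\varepsilon+\varepsilon)-\beta R^2\le C\varepsilon. \qquad\square$$

The lemmas combine to give (2).

**THEOREM 1.** *Assume (1), $M\ge16$ and $\alpha\le e^{-8}$.*

*(i) If $n\ge m^2s$, there is a single pair $(\mathcal F,f_0)$ such that $\Pr\{\mathcal E(f_\Lambda)\ge cms/n\}>\alpha$ for every design $\Lambda$.*

*(ii) For every $n$, the design that averages over all subsets of size $\lfloor n/(C_0s)\rfloor$ has $\rho(\Lambda,\alpha)\le Cms/n$.*

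PROOF. For (i), if $s\ge2$ use Lemma 1 with $\pi=1$, noting that $K=n/(s-1)\ge m^2$. If $s<2$, use Lemma 2 with $N=n$.

For (ii), use Lemma 5 if $n\ge C_0s$. Otherwise the claim follows because every mixture of members of $\mathcal F$ has $\mathcal E\le B$. □

The example in (i) does not depend on the design. The bound therefore persists when the design is chosen with knowledge of $\mathcal F$ and $f_0$. By conditioning, it also holds for designs drawn at random independently of the data, such as bagging with finitely many resamples.

## 3. CONSEQUENCES OF THE MAIN RESULT

The assumptions (1), $M\ge16$ and $\alpha\le e^{-8}$ remain in force.

### *3.1. Robustness*

Let $\delta=\min_j\int f_0\log(f_0/f_j)$ and $h(f,f_0)=1-\int\sqrt{ff_0}$. By Jensen's inequality, with probability at least $1-\alpha$,

$$h(f_\Lambda,f_0)\le1-\exp[-\{\delta+\rho(\Lambda,\alpha)\}/2].$$

Our upper bounds therefore give finite sample forms of the limit $1-e^{-\delta/2}$ in Section 3.2 of Nicoleris and Walker (2003). Our lower bounds concern the Kullback–Leibler remainder, and not $h$ itself.

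Theorem 1(i) does not need a badly wrong model. Its two examples contain the function $\varphi=0$, so $\delta\le3\eta+b^2\le Cm\sqrt{s/n}$.

### *3.2. Comparison with other estimators*

The rate $u=(m+t)/n$ is available under (1) alone. We check this with a variant of the star estimator of Audibert (2007) and the midpoint estimator of Kanade *et al.* (2024).

Let $i$ maximise the full likelihood, let $j$ maximise $P_n\log f_j+C_2\widehat\sigma_{ij}\sqrt u$, and take $(f_i+f_j)/2$. Comparing $j$ with $*$ gives

$$P_n\ell_i\ge P_n\ell_j\ge C_2\sqrt u\,(\widehat\sigma_{i*}-\widehat\sigma_{ij}).$$

Under (10), and since $\sigma_{j*}\le\sigma_{i*}+\sigma_{ij}$, both $\Delta_i$ and $\Delta_j$ are at most $C(\sigma_{ij}\sqrt u+u)$. Then (6) bounds the excess by $Cu$.

For $n\ge m^2s$, the rate of the best design is larger than $u$ by a factor of order

$$1+\frac{\min\{\log M,\log(1/\alpha)\}}{\log\log M}.$$

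This factor is bounded when either $M$ or $\alpha$ is fixed. The loss appears only when the two vary together.

### *3.3. The symmetric estimator*

The estimator $f^n_\Omega$ corresponds to the symmetric design $\Lambda_\Omega$ with $p_k=1/n$ for $0\le k<n$.

**THEOREM 2.** *For every $n$,*

$$\rho(\Lambda_\Omega,\alpha)\le Cm(s^2+\log n)/n.$$

*If $(ms)^3\le n\le e^{\sqrt M}$, the reverse inequality holds with $c$ in place of $C$.*

PROOF. If $n\ge C_0s$, then $A\le(1+\log n)/n$ and $S\ge cn/s^2$, so Lemma 5 gives the upper bound. Otherwise use $\mathcal E\le B$.

In the stated range, Lemma 2 applies with $N=n^{2/3}$, since $3+\log_4n^{1/3}\le3+\sqrt M/4\le\sqrt M$. It gives $\rho\ge cm(\log n)/n$, which is enough when $s<4$.

When $s\ge4$, we have $K=n/(s-1)\ge1$ and

$$\int\min\{1,(K/\kappa)^2\}\,d\Lambda_\Omega\le\frac{1+2K}n\le\frac3{s-1}.$$

Take $\pi=3/(s-1)$. Then $\pi^2K\ge n/s^3\ge m^2$, and Lemma 1 gives $\rho\ge cms^2/n$. □

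### *3.4. An unknown confidence level*

The design in Theorem 1(ii) depends on $\alpha$, while $\Lambda_\Omega$ does not. The next result shows that this difference accounts for the square in Theorem 2.

Let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing. Call $\phi$ *attainable* if there is a constant $C_\phi$ such that, for each $n$ and each $M\ge16$, some one design satisfies

$$\rho(\Lambda,\alpha)\le C_\phi\, m\,\phi(s)/n\quad\text{for all }\alpha\le e^{-8}.$$

**THEOREM 3.** *The function $\phi$ is attainable if and only if $\int_1^\infty x/\phi(x)\,dx<\infty$.*

PROOF. In this proof, constants may depend on $\phi$. By monotonicity, the integral converges if and only if $\sum_l4^l/\phi(2^l)$ does.

Suppose that it converges. Take the symmetric design that gives mass proportional to $2^l/\phi(2^l)$ to the size $k_l=\lfloor n/(2^{l+1}C_0)\rfloor$, for $l\ge0$. Then $A\le C/n$.

Let $2^l\le s<2^{l+1}$. If $k_l\ge1$, then $S\ge cn/\phi(2^l)\ge cn/\phi(s)$, and Lemma 5 gives the required bound. If $k_l=0$, then $n\le C2^l\le C\phi(s)$, and the bound follows from $\mathcal E\le B$.

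Conversely, suppose that $\phi$ is attainable. Fix $L\ge3$, choose $M\ge(3+L)^2$ and $n\ge32^Lm^2$, and let $\Lambda$ be the corresponding design. For $3\le l\le L$, put

$$K_l=2^{-l}n,\qquad\pi_l=\int\min\{1,(K_l/\kappa)^2\}\,d\Lambda .$$

Since $\kappa\le n$, we have $\pi_l\ge4^{-l}$, and so $\pi_l^2K_l\ge m^2$. Apply Lemma 1 with $t=2^l\log m$, for which $s\le2^{l+1}$. It gives $\pi_l\ge c2^l/\phi(2^{l+1})$. Summing two geometric series,

$$c\sum_{l=3}^L\frac{4^l}{\phi(2^{l+1})}\le n\sum_{l=3}^L\frac{\pi_l}{K_l}=n\int\sum_{l=3}^L\min\Big(\frac1{K_l},\frac{K_l}{\kappa^2}\Big)d\Lambda\le4n\int\frac{d\Lambda}{\max(\kappa,K_L)} .$$

Now apply Lemma 2 with $N=K_L$ and $\alpha=e^{-8}$, for which $s\le9$. It bounds the right side by $C\phi(9)$, whatever the value of $L$. The series therefore converges. □

Thus $s^2\log^2(es)$ is attainable and $s^2$ is not. Equal weights on all subsample sizes correspond to the critical case $\phi(s)=s^2$. The logarithmic divergence of the integral in that case appears as the term $\log n$ in Theorem 2.

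Related effects are known for correctly specified models with unbounded likelihood ratios, where the cause is different. Mourtada (2025) found a price for not knowing the confidence level, and Compton *et al.* (2026) found a factor $\log^2(1/\alpha)$ for Bayesian model averaging.

## 4. ILLUSTRATION

Two densities suffice to show that averaging over orderings matters in large samples when the model is wrong. In the construction of Section 2, take $\varphi_1=0$, $\varphi_2=ry$ and $b=n^{-1/2}$, with $n\ge4$. Let $W_k=Y_1+\dots+Y_k$, and extend this walk to all $k$. The weight $w$ that $f^n$ gives to $f_2$ is the proportion of times $0\le k<n$ at which $W_k>0$. By (3),

$$\mathcal E(f^n)\ge rb(1-w)-r^2w .$$

As in Audibert's (2007) analysis of the progressive mixture, the harmful event is a long excursion on the wrong side. We claim that $\Pr(w\le\varepsilon)\ge c_2\sqrt\varepsilon$ for $0<\varepsilon\le1/2$, where $c_2\in(0,1]$ is an absolute constant. Put $k_0=\lfloor\varepsilon n\rfloor$ and $x_1=\lceil3\sqrt n\rceil$, and follow the walk through three stages.

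1. We have $W_{k_0}\le-\sqrt{k_0}$ with probability at least $c$. For large $k_0$ this follows from the Berry–Esseen theorem, since $k_0b\le\sqrt{k_0}$. For bounded $k_0$, all the steps are negative with probability at least $4^{-k_0}$.

2. From a level $-x$ with $\sqrt{k_0}\le x<x_1$, the walk reaches $-x_1$ before $1$ with probability
$$\frac{\theta^{x+1}-1}{\theta^{x_1+1}-1}\ge\frac{c(x+1)}{\sqrt n}\ge c\sqrt\varepsilon,\qquad\theta=\frac{1+b}{1-b},$$
by the gambler's ruin formula. If $x\ge x_1$, this stage is not needed.

3. From any level at or below $-x_1$, the walk stays nonpositive for $n$ further steps with probability at least $3/4$, by Kolmogorov's inequality.

When all three stages succeed, $w\le\varepsilon$. The claim follows from the strong Markov property.

Now let $n^{-1/4}\le\alpha\le\min(c_2/3,e^{-8})$, and take $\varepsilon=(2\alpha/c_2)^2$ and $r=b/(4\varepsilon)\le1/16$. If $w\le\varepsilon$, then $\mathcal E(f^n)\ge rb/4=1/(16n\varepsilon)$. Hence

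$$\Pr\Big\{\mathcal E(f^n)\ge\frac{c}{n\alpha^2}\Big\}>\alpha .$$

We do not prove a matching upper bound for $f^n$.

For large $n$, the choice $\alpha=n^{-1/4}$ gives an example in which $f^n$ has excess at least $cn^{-1/2}$ with probability greater than $n^{-1/4}$. In the same example, Theorem 2 with $M=16$ shows that $f^n_\Omega$ has excess at most $C(\log n)^2/n$ with probability at least $1-1/n$.
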